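# Soft-Margin Classifiers in Hilbert and Funk Metrics: Optimal Accuracy Exponents under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines are a basic tool for classifying high dimensional data. In the Hilbert metric of a polytope, Acharya, Gezalyan, and Mount compute a hard-margin classifier with additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Their soft-margin classifier instead uses a grid search, whose cost is proportional to $1/\varepsilon$. We show that, for their soft-margin objective in unbounded dimension, the exponent $1$ is optimal under the Strong Exponential Time Hypothesis (SETH). This holds even on the probability simplex, with all points within distance $1$ of the barycenter. The Funk metric behaves differently. For the same objective with Funk balls, we give an algorithm whose dependence on the error is $\varepsilon^{-1/2}$ up to logarithmic factors, and we show that the exponent $1/2$ is optimal under SETH.

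## 1 Introduction

A *support vector machine* (SVM) classifies labeled points by a hyperplane that stays far from both classes. If the classes overlap, one uses a *soft margin*: points may violate the margin at a price, and the total price is traded against the size of the margin.

When the data lie in a convex body, as probability vectors do, it is natural to measure the margin in the body's Hilbert or Funk metric. Acharya, Gezalyan, and Mount [1] proposed the following soft-margin problem for this setting. We are given a polytope $\Omega\subset\mathbb R^d$ bounded by $m$ hyperplanes, interior points $p_1,\dots,p_n$ with labels $\sigma_i=\pm1$ and weights $\omega_i>0$, a constant $C>0$, and an integer bound $M\ge1$ on the margin. A *classifier* is an affine function $f(x)=\mathbf w\cdot x+c$ with $\mathbf 1\cdot\mathbf w=1$. The *slack* of $p_i$ measures how far the ball $B(p_i,r)$ crosses to the wrong side, and the objective is the radius minus the weighted slack:

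$$
\xi_i=\Big(\max_{x\in B(p_i,r)}-\sigma_if(x)\Big)_+,\qquad
\Phi(f,r)=r-\frac Cn\sum_i\omega_i\xi_i. \tag{1}
$$

Let $\Phi(r)=\max_f\Phi(f,r)$ and $\mathrm{OPT}=\sup_{0\le r\le M}\Phi(r)$. An *$\varepsilon$-solution* is a pair $(f,r)$ with $r\in[0,M]$ and $\Phi(f,r)\ge\mathrm{OPT}-\varepsilon$.

For fixed $r$, this is a linear program (LP). The algorithm of [1] solves it at $M/\varepsilon$ radii, and its authors identify this as a drawback, since binary search suffices for a hard margin. In this paper we determine how much of this cost is necessary.

### 1.1 Related Work

Hyperbolic SVMs were studied by Cho et al. [4]. The hard-margin Hilbert SVM was treated in fixed dimension in [2] and in arbitrary dimension in [1]. We know of no earlier lower bound for (1), and of no algorithm that beats the grid. The lower bounds of Munteanu, Omlor, and Phillips [10] concern the number of misclassified points, whereas (1) is convex once $r$ is fixed.

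The closest hardness results concern general LPs with one parameter in the constraint matrix. Boveroux et al. [3] show that optimizing over such a parameter is NP-complete. They reduce from the multiplicative programs of Matsui [9], which build on work of Pardalos and Vavasis [11]. These reductions do not give a tight dependence on $\varepsilon$, and their programs need not arise from metric balls.

Gärtner, Jaggi, and Maria [5] showed that the exact regularization path of a Euclidean SVM can have exponentially many bends. Approximate paths are much simpler: $O(\varepsilon^{-1/2})$ pieces suffice for the Lasso [8] and for concavely parameterized problems [6]. One might therefore expect a square-root speedup for (1).

### 1.2 Our Contributions

Let $L$ be the bit length of the input, with $M$ in unary. SETH [7] asserts that for every $\delta>0$ there is a $q$ for which $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. Our lower bounds hold both for *unit weights* and for *boundary weights*, where $\omega_i$ is the reciprocal of the Euclidean distance from $p_i$ to $\partial\Omega$.

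**Theorem 1.** *Fix $\delta>0$. For problem (1) in the Hilbert metric, with $d$ part of the input:*

1. *Unless SETH fails, no algorithm finds an $\varepsilon$-solution, or estimates $\mathrm{OPT}$ within $\varepsilon$, in time $\varepsilon^{-(1-\delta)}L^{O(1)}$.*
2. *Unless $\mathrm P=\mathrm{NP}$, neither task can be done in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*
3. *Unconditionally, for arbitrarily small $\varepsilon$ there are instances of size $\mathrm{polylog}(1/\varepsilon)$ on which $\Phi(r)$ alternates at least $\varepsilon^{-(1-\delta)}$ times between values $\ge-\varepsilon$ and values $<-4\varepsilon$.*

*These statements hold even if $\Omega$ is the standard simplex, all points are within Hilbert distance $1$ of its barycenter, $C\le nd$, and $M=1$.*

The Funk metric is handled by the same LP in [1], but its soft-margin problem has a different exponent.

**Theorem 2.** *In the Funk metric, for any polytope and any positive rational weights, an $\varepsilon$-solution of (1) can be found in time $\varepsilon^{-1/2}\,\mathrm{poly}(L,\log(1/\varepsilon))$. Unless SETH fails, time $\varepsilon^{-(1/2-\delta)}L^{O(1)}$ is impossible for every $\delta>0$, even on the cubes $[-1,1]^d$.*

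The reason is geometric. Funk balls of equal radius are translates of one another, so the radius interacts with just one quantity, the width of $\Omega$ in direction $\mathbf w$. Hilbert balls change shape with their centers. We use this to multiply many variables by a function of $r$, which lets the LP read the digits of that function.

The lower bounds concern the objective and normalization in (1). They use errors and optimal radii that are exponentially small in the number of Boolean variables.

## 2 Mathematical Preliminaries

All input numbers are rational, and $\Omega$ is bounded and full dimensional. We write $x_+=\max(x,0)$ and use $\circ$ for the entrywise product.

**Remark 3 (The Formulation).** Equation (1) follows the geometric description in [1, Section 4.1]. Two printed formulas there need correcting to match that description. The dual constraints for negative points should use $(-\mathbf w,-c)$. Also, the weights are written with the Hilbert distance to the boundary, which is infinite, so we read it as Euclidean.

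Slacks are nondecreasing in $r$, and hence

$$\Phi(r')\ge\Phi(r)-(r-r')\qquad(r'\le r). \tag{2}$$

Thus the grid search of [1] finds an $\varepsilon$-solution in time $\varepsilon^{-1}\mathrm{poly}(L,\log(1/\varepsilon))$, matching Theorem 1.

### 2.1 Metric Balls

If $\Omega=\{x:L_i(x)\ge0\ \forall i\}$ with each $L_i$ affine, the Funk and Hilbert distances are

$$d^F(p,x)=\max_i\ln\frac{L_i(p)}{L_i(x)},\qquad d^H(p,x)=\tfrac12\big(d^F(p,x)+d^F(x,p)\big).$$

On the standard simplex $\{x\ge0,\ \mathbf 1\cdot x\le1\}$, the $L_i$ are the barycentric coordinates. For a positive vector $\mathbf a\in\mathbb R^{d+1}$, let $[\mathbf a]$ be the point whose barycentric coordinates are proportional to $\mathbf a$. Since $t=\tanh r$ satisfies $(1+t)/(1-t)=e^{2r}$, the definitions give the following.

**Lemma 4 (Balls).** *In any polytope, $B^F(p,r)=e^{-r}p+(1-e^{-r})\Omega$. In the simplex,*
$$B^H([\mathbf a],r)=\{[\mathbf a\circ(\mathbf 1+t\mathbf u)]:\|\mathbf u\|_\infty\le1\},\qquad t=\tanh r.$$

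### 2.2 Encoding Assignments by a Scalar

We encode an assignment in the digits of a number and linearize products of digits. This idea is taken from [9, 11], and the linearization is that of Sherali and Adams [12]. Tight exponents require an encoding that wastes only $o(N)$ bits.

Fix integers $q$ and $\ell\ge4$. Let $F$ be a $q$-CNF formula on $N$ variables with values $\pm1$, where $N$ is sufficiently large. Write $x\lesssim y$ if $x\le2^{o(N)}y$, with the $o(N)$ term depending only on $q$ and $\ell$. Set

$$\tau=2^{-\lceil2N/(\ell-3)\rceil},\qquad\text{so that}\qquad\tau^{\ell+1}\le\tau^4\,4^{-N}. \tag{3}$$

A quantity that is $\lesssim\tau$ is eventually smaller than any fixed inverse polynomial in $N$.

Let $K=2^{\lceil\log_2N\rceil}$ and $\beta=4K$. Split the variables into $k=\lceil N/\log_2K\rceil$ *blocks* of at most $\log_2K$ variables. For an assignment $a$, read block $j$ as an integer in $[0,K)$, and let $T_j(a)$ be that integer times $\beta^{-j}$. The *code* of $a$ is $T(a)=\sum_jT_j(a)$. We have

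$$\sum_{i>j}\max T_i\le\beta^{-j}/4\qquad(j\ge0). \tag{4}$$

The codes are distinct multiples of $\Delta=\beta^{-k}$ in $[0,1/4]$, and $2^{-N}\lesssim\Delta$. Define

$$D(u)=\min\big(\{\Delta\}\cup\{|u-T(a)|:a\text{ satisfies }F\}\big).$$

Let $\mathcal S$ consist of the nonempty sets of variables that meet at most $\ell$ blocks, so $|\mathcal S|=N^{O(1)}$. For $z\in\mathbb R^{\mathcal S}$ and a function $G(a)=G_0+\sum_{S\in\mathcal S}G_S\prod_{i\in S}a_i$, put
$$E_z[G]=G_0+\sum_SG_Sz_S.$$
Let $\mathcal R$ be the following list of $N^{O(1)}$ affine functions of $z$:

- the zero function;
- $-E_z[\chi]$, for each indicator $\chi$ of an assignment to at most $\ell$ blocks;
- $1-E_z[\text{number of true literals in the clause}]$, for each clause.

The *violation* of $z$ is $\nu=\nu(z)=\max_{R\in\mathcal R}R(z)\ge0$. A satisfying assignment $a$ gives a vector $z(a)_S=\prod_{i\in S}a_i$ with violation zero and $E_{z(a)}[G]=G(a)$.

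### 2.3 Decoding

Fix any $z$ and any $u$ with $0\le u\lesssim1$. Let $z'=z/(1+K^\ell\nu)$ and $E=E_{z'}$. Then $E$ is a positive multiple of $E_z+K^\ell\nu E_0$. Each indicator above has $E_0[\chi]\ge K^{-\ell}$, so $E[\chi]\ge0$. Thus, on functions of any $\ell$ given blocks, $E$ is the expectation of a true probability distribution. In particular $|z'_S|\le1$ and $|z_S-z'_S|\le K^\ell\nu$. Since $|G_S|\le\max|G|$,

$$|E_z[G]-E[G]|\lesssim\nu\max|G|. \tag{5}$$

Let $Y_j=T_j-E[T_j]$ and $\rho_j=E|Y_j|$. Let $Y_0=E[T]-u$, so that $T-u=Y_0+Y_1+\dots+Y_k$.

Choose $a$ so that each $T_j(a)$ is nearest to $E[T_j]$. Then $|T_j(a)-E[T_j]|\le\rho_j$. By Markov's inequality, block $j$ differs from $a$ with probability at most $2\beta^j\rho_j$. If $a$ falsifies a clause, the expected number of true literals in that clause is therefore at most $2q\max_j\beta^j\rho_j$. Using (5), we conclude that

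$$D(u)\le|Y_0|+\sum_j\rho_j\qquad\text{or}\qquad1\lesssim\nu+\max_j\beta^j\rho_j. \tag{6}$$

We control the $\rho_j$ in two ways.

**Many linear equations.** Suppose that $\nu\le\eta$, and that $|E_z[(T-u)\chi]|\le\eta$ for every indicator $\chi$ of an assignment to one block. By (5), there is $\eta'\lesssim\eta$ with $|E[(T-u)G]|\le\eta'$ for every one-block function $G$ bounded by $1$ in absolute value. In particular $|Y_0|\le\eta'$.

Fix $j$ with $\rho_j>0$. Let $G$ indicate the event $Y_j>0$, and let $\pi=E[G]\in(0,1)$. Then

$$\sum_{i\ge1}E[GY_i]=E[(T-u)(G-\pi)]\le\eta'.$$

The term $i=j$ equals $\rho_j/2$, and every term satisfies $|E[GY_i]|\le\rho_i/2$. Moreover,

$$E[GY_i]=\pi(1-\pi)\big(E[T_i\mid G=1]-E[T_i\mid G=0]\big).$$

For $i=j$ this gives $\rho_j/2\ge\pi(1-\pi)\beta^{-j}$. By (4), the terms with $i>j$ therefore have total absolute value at most $\rho_j/8$. Hence
$$\tfrac38\rho_j\le\eta'+\tfrac12\sum_{i<j}\rho_i.$$
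Induction gives $\sum_j\rho_j\le3^{k+1}\eta'\lesssim\eta$, because $k=o(N)$. Either case of (6) now yields $D(u)\lesssim\eta$.

For $i\le\ell$, expand $T^i=(u+Y_0+\dots+Y_k)^i$. Every product other than $u^i$ has a factor $Y_j$ and depends on at most $\ell$ blocks, so its expectation is $\lesssim\eta$ in absolute value. With (5), this gives $|E_z[T^i]-u^i|\lesssim\eta$.

**One quadratic quantity.** Let $V=E[(T-u)^2]$. The following is a block version of Matsui's argument [9]. If $T_j'$ is an independent copy of $T_j$, then

$$E[Y_j^2]=\tfrac12E(T_j-T_j')^2\ge\tfrac12\beta^{-j}E|T_j-T_j'|\ge\tfrac12\beta^{-j}\rho_j.$$

Also $|E[Y_jY_i]|=|E[Y_j(T_i-\frac12\max T_i)]|\le\frac12\rho_j\max T_i$. Summing and using (4),

$$V\ge Y_0^2+\tfrac14\sum_j\beta^{-j}\rho_j.$$

Thus $\rho_j^2\le E[Y_j^2]\le K\beta^{-j}\rho_j\le4KV$ and $\beta^j\rho_j\le4V/\Delta^2$. Either case of (6) yields $D(u)^2\lesssim V+\nu$. Finally, expand $(T-u)^i$ for $2\le i\le\ell$ and apply Cauchy–Schwarz to two factors of each product. This gives $|E[(T-u)^i]|\lesssim V$. We have proved the following.

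**Lemma 5 (Decoding).** *Let $z\in\mathbb R^{\mathcal S}$ and $0\le u\lesssim1$.*

*(a) If $\nu(z)\le\eta$ and $|E_z[(T-u)\chi]|\le\eta$ for all one-block indicators $\chi$, then $D(u)\lesssim\eta$ and $|E_z[T^i]-u^i|\lesssim\eta$ for $i\le\ell$.*

*(b) The number $V=E[(T-u)^2]$ is nonnegative, $D(u)^2\lesssim V+\nu(z)$, and $|E[(T-u)^i]|\lesssim V$ for $2\le i\le\ell$.*

## 3 Soft-Margin Hilbert SVM

In this section we prove Theorem 1. Throughout, set

$$\varepsilon=\tau^22^{-N},\qquad t=\tanh r,\qquad\lambda=\frac{1+t}{1-t},\qquad\theta=\frac{2t}{1+t^2}=\tanh2r,\qquad u=\theta/\tau.$$

We build an instance on which $\Phi(r)$ is nearly zero when $u$ is the code of a satisfying assignment, and is smaller when $u$ is far from all such codes.

### 3.1 Overall Reduction

Let $J$ consist of three indices $0,1,2$, the elements of $\mathcal S$, and at least $|\mathcal S|$ *spare* indices. Choose $h=|J|=O(|\mathcal S|)$ so that $d=2h-1$ is a perfect square. Name the vertices of the standard $d$-simplex $j$ and $j'$, for $j\in J$, with $0'$ at the origin. Let $s_j=1$ and $s_{j'}=-1$.

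Identify $f$ with its vector $\mathbf f$ of values at the vertices. For a point $[\mathbf a]$ with label $\sigma$, we evaluate $f$ at one particular point of its ball:

$$
f\big([\mathbf a\circ(\mathbf 1-\sigma t\mathbf s)]\big)=\frac{\mathbf a\cdot\mathbf g^\sigma}{\mathbf a\cdot(\mathbf 1-\sigma t\mathbf s)},\qquad\mathbf g^\sigma=(\mathbf 1-\sigma t\mathbf s)\circ\mathbf f. \tag{7}
$$

For a given $r$, define $\mathbf y,\mathbf y'\in\mathbb R^J$ by $2hf_j=(1-t)y_j$ and $2hf_{j'}=-(1+t)y'_j$. Then

$$
\begin{aligned}
2h\,g^+_j&=(1-t)^2y_j,&\qquad2h\,g^+_{j'}&=-(1+t)^2y'_j,\\
2h\,g^-_j&=(1-t^2)y_j,&\qquad2h\,g^-_{j'}&=-(1-t^2)y'_j.
\end{aligned} \tag{8}
$$

Write $\bar y,\bar y'$ for the averages of these vectors. Since $\mathbf 1\cdot\mathbf w=\sum_v(f_v-f_{0'})$,

$$
\mathbf s\cdot\mathbf f=\frac{(1-t)\bar y+(1+t)\bar y'}2=\mathbf 1\cdot\mathbf w+(1+t)(\bar y'-y'_0). \tag{9}
$$

For a form $Q=(\boldsymbol\alpha+\theta\boldsymbol\alpha')\cdot\mathbf y$, with $\boldsymbol\alpha,\boldsymbol\alpha'$ independent of $r$, define $\mathbf v(Q)\in\mathbb R^{2h}$ by
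$$v_j=h(\alpha_j-\alpha'_j),\qquad v_{j'}=-h(\alpha_j+\alpha'_j).$$
This vector does not depend on $r$. With $\rho=\|\mathbf y-\mathbf y'\|_\infty$, equation (8) gives

$$
\big|\mathbf v(Q)\cdot\mathbf g^+-(1+t^2)Q\big|\le\frac{(1+t)^2}{2h}\,\|\mathbf v(Q)\|_1\,\rho. \tag{10}
$$

**Remark 6 (Roles of the Two Classes).** By (8), negative points can enforce $\mathbf y=\mathbf y'$ at every radius. By (10), positive points can then enforce inequalities that are bilinear in $\theta$ and $\mathbf y$. These are the inequalities required by Lemma 5(a).

### 3.2 Constructing the Training Points

Put $z_S=4(y_S-y_0)$. We *homogenize* an affine function of $z$ by multiplying its constant term by $y_0$, which makes it linear in $\mathbf y$. The *tests* are the following forms:

- the homogenized functions of $\mathcal R$;
- the homogenized functions $\pm(\tau E_z[T\chi]-\theta E_z[\chi])$, for all one-block indicators $\chi$;
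- $\pm(\bar y-y_0)$.

We also need a term that cancels the reward $r$ in (1). Define $\psi$ by

$$(2+\lambda)t+\tfrac\lambda2(1+t^2)\,\psi(\theta)=3r. \tag{11}$$

We have $r=\frac12\operatorname{artanh}\theta$ and $t=\theta/(1+\sqrt{1-\theta^2})$. Hence $\psi$ is analytic near $0$, has rational Taylor coefficients, and equals $-\theta^2+O(\theta^3)$. Let $\psi_\ell$ be its Taylor polynomial of degree $\ell$, and let $P$ be the homogenization of $E_z[\psi_\ell(\tau T)]$.

The coefficients of $P$ are $\lesssim\tau^2$ in absolute value. We can therefore choose a power of two $\kappa\le1$, with $1/\kappa=N^{O(1)}$, such that $\|\mathbf v(\kappa Q+P)\|_1\le1/50$ for every test $Q$.

Let $\boldsymbol\gamma=\frac12(\mathbf e_1-\mathbf e_2)$ and $x(b)=[\mathbf 1+(b-1)\mathbf e_{0'}]$. The training set is as follows.

| | Positive | Negative |
|---|---|---|
| Anchors | $[\mathbf 1]$ | $[\mathbf 1+\boldsymbol\gamma/2]$ |
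| Constraint points | $[\mathbf 1+\boldsymbol\gamma-\mathbf v(\kappa Q+P)]$, for each test $Q$ | $[\mathbf 1\pm\frac1{10}(\mathbf e_j+\mathbf e_{j'})]$, for each $j\in J$ |
| Guards | $x(1/b)$ | $x(b)$ |

Here $b$ takes $8(2h+M)$ evenly spaced values in $[1+2h\tau,1+3h\tau]$.

Each defining vector $\mathbf a$ has entries in $[0.4,1.6]$, so every point is within Hilbert distance $\ln2$ of the barycenter. Also $a_{0'}\le1.1$ and $|\mathbf 1\cdot\mathbf a-2h|\le1$. The nearest facet to each point is the one opposite the origin, so its boundary weight is the rational number $\sqrt d\,(\mathbf 1\cdot\mathbf a)/a_{0'}$.

Under either weighting, then, the anchors have a common weight $\omega$ and all weights are at least $0.9\,\omega$. Set $C=2hn/(3\omega)\le nd$. Then

$$\Phi(f,r)=r-X/3,\qquad X=\sum_i2h\,\frac{\omega_i}{\omega}\,\xi_i.$$

We call the $i$th summand of $X$ the *cost* of $p_i$.

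### 3.3 From Assignments to Classifiers

Let $a$ satisfy $F$, and choose $r$ with $u=T(a)$. Then $t\le\theta\le\tau/4$. Set
$$\mathbf y'=\mathbf y,\qquad y_0=1,\qquad y_S=1+z(a)_S/4,\qquad y_1=1+\zeta,\qquad y_2=1-\zeta.$$
Give the spare coordinates a common value in $[3/4,5/4]$ that makes $\bar y=1$. By (9), $f$ is a classifier. Since $\boldsymbol\gamma\cdot\mathbf g^+=(1-t)^2\zeta/(2h)$, we can choose $\zeta=O(h\tau)$ so that

$$\boldsymbol\gamma\cdot\mathbf g^+=2t+(1+t^2)\psi_\ell(\theta)\ge0.$$

All tests are nonpositive, and $P=\psi_\ell(\theta)$. Also $\mathbf 1\cdot\mathbf g^+=-2t$ and $\mathbf 1\cdot\mathbf g^-=0$. The numerator in (7) is therefore:

- $-(1+t^2)\kappa Q\ge0$ for a positive constraint point;
- $0$ for a negative constraint point;
- $-2t+(1-1/b)(1+t)^2/(2h)\ge0$ for a positive guard, as $1-1/b\ge h\tau$;
- $(b-1)g^-_{0'}\le0$ for a negative guard.

We next check that (7) determines the slacks. Suppose a number $\phi$ satisfies $s_v(f_v-\phi)\ge0$ at every vertex $v$. Then $\sigma\sum_va_v(1+tu_v)(f_v-\phi)$ is minimized over $\|\mathbf u\|_\infty\le1$ at $\mathbf u=-\sigma\mathbf s$. So if $\sigma f\ge\sigma\phi$ at the point in (7), the same holds on the whole ball.

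Our classifier has $s_vf_v\ge1/(4h)$. Taking $\phi=0$ shows that all points other than the anchors cost nothing. For an anchor, the denominator in (7) is exactly $2h$, and we take $\phi=O(\tau/h)$ to be the value in (7). Since $\boldsymbol\gamma\cdot\mathbf g^-=\lambda\,\boldsymbol\gamma\cdot\mathbf g^+$, the anchors cost $2t$ and $\frac\lambda2\boldsymbol\gamma\cdot\mathbf g^+$. By (11),

$$X=(2+\lambda)t+\tfrac\lambda2(1+t^2)\psi_\ell(\theta)=3r+O(\tau^{\ell+1}).$$

Together with (3), this proves the following.

**Lemma 7.** *If $a$ satisfies $F$ and $u=T(a)$, then $\Phi(r)\ge-\varepsilon$.*

### 3.4 From Classifiers to Assignments

Now let $f$ be any classifier, let $r\in[0,M]$, and suppose $\Phi(f,r)\ge-4\varepsilon$.

**The radius is small.** Suppose $r\ge3h\tau$. The ball around each negative guard contains $x(1)$, and the ball around each positive guard contains $x(e^r)$. The normalization gives $f(x(b))=c+1/(d+b)$. Each pair of guards thus costs at least

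$$0.9\cdot2h\Big(\frac1{d+1}-\frac1{d+e^r}\Big)\ge\frac{0.9\,r}{2h+M}.$$

Then $X\ge7.2r$ and $\Phi(f,r)\le-r<-4\varepsilon$, a contradiction. Hence $r<3h\tau$ and $u\le6h$.

**Four points pay for the violation.** Let $Q$ be a test of largest value. Its value is nonnegative, since zero is a test. By (7), a constraint point $[\mathbf a]$ costs at least

$$\frac{0.9\cdot2h}{(1+t)(2h+1)}(-\sigma\,\mathbf a\cdot\mathbf g^\sigma)_+\ \ge\ \frac\lambda2(-\sigma\,\mathbf a\cdot\mathbf g^\sigma).$$

Consider the two anchors, the positive point for $Q$, and the negative constraint point whose index and sign attain $\rho$. Their costs are at least, respectively,

$$
\begin{gathered}
-\mathbf 1\cdot\mathbf g^+,\qquad\mathbf 1\cdot\mathbf g^-+\tfrac\lambda2\boldsymbol\gamma\cdot\mathbf g^+,\\
\tfrac\lambda2\big(\mathbf v(\kappa Q+P)-\mathbf 1-\boldsymbol\gamma\big)\cdot\mathbf g^+,\qquad\tfrac\lambda2\Big(\mathbf 1\cdot\mathbf g^-+\frac{(1-t^2)\rho}{20h}\Big).
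\end{gathered}
$$

Add these four bounds. The terms in $\boldsymbol\gamma$ cancel, and $\mathbf 1\cdot(\mathbf g^--\mathbf g^+)=2t\,\mathbf s\cdot\mathbf f$. The error in (10) is at most $(1+t)^2\rho/(100h)$. With $\eta=\max(Q,\rho)$, we obtain

$$X\ge(2+\lambda)t\,\mathbf s\cdot\mathbf f+\tfrac\lambda2(1+t^2)P+\frac{\kappa\eta}{80h}. \tag{12}$$

**A violation saves less than it costs.** The last pair of tests gives $|\bar y-y_0|\le\eta$. Hence $|\bar y'-y_0|\le2\eta$ and $|\bar y'-y'_0|\le3\eta$. By (9),

$$|\mathbf s\cdot\mathbf f-1|\le6\eta,\qquad|y_0-1|\le8\eta.$$

Homogenization therefore changes each test by $\lesssim\eta$, and changes $P$ by $\lesssim\tau^2\eta$. In particular, $\nu(z)\lesssim\eta$ and $|E_z[(T-u)\chi]|\lesssim\eta/\tau$ for all one-block indicators. Since $\psi_\ell$ has no term of degree below two, Lemma 5(a) gives

$$D(u)\lesssim\eta/\tau,\qquad|P-\psi_\ell(\theta)|\lesssim\tau\eta.$$

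Also $t\,|\mathbf s\cdot\mathbf f-1|\lesssim\tau\eta$, and $|\psi(\theta)-\psi_\ell(\theta)|=o(\varepsilon)$ by (3). The errors of order $\tau\eta$ are negligible beside the last term of (12). So (11) and (12) give

$$X\ge3r+\frac{\kappa\eta}{100h}-\varepsilon.$$

We assumed $X\le3r+12\varepsilon$. Hence $\eta\lesssim\varepsilon$ and $D(u)\lesssim\tau2^{-N}\lesssim\tau\Delta$. This proves the following.

**Lemma 8.** *If $r\in[0,M]$ and $\Phi(r)\ge-4\varepsilon$, then $u$ is within $\Delta/4$ of the code of a satisfying assignment.*

### 3.5 Complexity Analysis

Take $M=1$. The instance has $N^{O(1)}$ points and coordinates, each coordinate has $O(N)$ bits, and it is built in polynomial time.

By Lemmas 7 and 8, $\mathrm{OPT}\ge-\varepsilon$ if $F$ is satisfiable, and $\mathrm{OPT}\le-4\varepsilon$ otherwise. An estimate of $\mathrm{OPT}$ within $\varepsilon$ therefore decides $F$. So does an $\varepsilon$-solution: compute $u$ within $\Delta/8$, round it to a multiple of $\Delta$, and check whether its digits give a satisfying assignment. This proves part 2.

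Next, $1/\varepsilon=O(2^{(1+4/(\ell-3))N})$. Given $\delta\in(0,1)$, choose $\ell$ with $(1-\delta)(1+4/(\ell-3))<1$. This choice does not depend on $q$, so a running time of $\varepsilon^{-(1-\delta)}L^{O(1)}$ contradicts SETH. This proves part 1.

For part 3, let $F$ have no clauses. Then $\Phi\ge-\varepsilon$ at all $2^N$ codes, and $\Phi<-4\varepsilon$ midway between consecutive codes. This completes the proof of Theorem 1.

**Remark 9 (The Bound on the Margin).** In [1], $M=O(B+\log d)$, where $B$ is the bit length of a coordinate. If we build the guards for $M=N^2$, then $B=O(N)$, and Lemmas 7 and 8 hold for every bound between $1$ and $N^2$. The theorem thus covers that choice as well.

## 4 Extensions

We now turn to the Funk metric and prove Theorem 2. Let $v=e^r-1$. Let $W(\mathbf w)$ and $\mathrm{mid}(\mathbf w)$ be the length and midpoint of the interval $\{\mathbf w\cdot x:x\in\Omega\}$. By Lemma 4,

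$$\xi_i=e^{-r}\big(vW(\mathbf w)/2-\sigma_i(\mathbf w\cdot p_i+c')\big)_+,\qquad c'=e^rc+v\,\mathrm{mid}(\mathbf w). \tag{13}$$

We treat $c'$ as the free offset.

### 4.1 A Faster Funk Classifier

Let $\mathcal K$ be the set of triples $(W,Z,H)$ for which some $\mathbf w,c'$ satisfy

$$\mathbf 1\cdot\mathbf w=1,\qquad W\ge W(\mathbf w),\qquad H\ge\frac Cn\sum_i\omega_i\big(Z/2-\sigma_i(\mathbf w\cdot p_i+c')\big)_+.$$

The width constraint can be expressed by LP duality, so $\mathcal K$ is the projection of a polyhedron of polynomial size. It does not depend on $r$. By (13), $\Phi(r)=r-e^{-r}\Psi(r)$, where
$$\Psi(r)=\min\{H:(W,Z,H)\in\mathcal K,\ Z\ge vW\}.$$
A *probe* at $r$ solves this LP. It returns an optimal classifier and a dual multiplier $\mu_r\ge0$ with

$$H+\mu_r\big((e^r-1)W-Z\big)\ge\Psi(r)\qquad\text{on }\mathcal K. \tag{14}$$

Assume that $\varepsilon\le1/4$ is a power of $4$. Take a grid consisting of $0$ and one radius in each interval $((j-1)\varepsilon,j\varepsilon]$, for $1\le j\le M/\varepsilon$. Choose these radii so that $e^r$ is a rational number of $O(M+\log(1/\varepsilon))$ bits.

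Let $r_*$ be the best grid radius and $\Phi_*$ its value. By (2), $\Phi_*\ge\mathrm{OPT}-2\varepsilon$. Call $r$ *bad* if $\Phi(r)<\Phi_*-\varepsilon$. It suffices to probe one radius that is not bad.

Let $W_*>0$ be the width for the classifier that a probe at $r_*$ would return. Put
$$A=1+r_*-\Phi_*,\qquad\mu_*=A/W_*,\qquad\bar A=1+M+\Psi(0).$$
Then $1\le A\le\bar A$. Substituting $(W_*,(e^{r_*}-1)W_*,\Psi(r_*))$ into (14) gives

$$\Psi(r)\le\Psi(r_*)+\mu_rW_*(e^r-e^{r_*}).$$

If $r$ is bad, convexity of $x\mapsto x(\ln x-\Phi_*)$ gives

$$\Psi(r)>e^r(r-\Phi_*)+\varepsilon e^r\ge\Psi(r_*)+A(e^r-e^{r_*})+\varepsilon e^r.$$

Comparing the two bounds, we obtain the following.

**Lemma 10.** *Every bad probe satisfies $(1-e^{r_*-r})(\mu_r/\mu_*-1)>\varepsilon/A$.*

Thus binary search would work if we knew $\mu_*$. We show that it suffices to try a short list of thresholds.

**Candidate thresholds.** Probe $r=0$, and let $\alpha=\sqrt\varepsilon/(4\bar A)$. We may assume that $0$ is bad. We partition a range containing $\mu_*$ into *cells*, which are intervals whose endpoints have ratio at most $1+\alpha$.

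If $\Psi(0)<1$, then $\bar A\le M+2$. As $W_*$ has polynomial bit length, $|\log\mu_*|$ has a known polynomial bound. Hence $\varepsilon^{-1/2}\mathrm{poly}(L,\log(1/\varepsilon))$ cells suffice.

If $\Psi(0)\ge1$, take $c'=-\mathrm{mid}(\mathbf w)$ to see that $(W_*,-W_*,0)\in\mathcal K$. Then (14) gives $\mu_0W_*\ge\Psi(0)$. Together with Lemma 10, this yields

$$\mu_0<\mu_*\le\mu_0\Big(1+\frac{M+1}{\Psi(0)}\Big).$$

Cutting this range into pieces of length $\alpha\mu_0$ gives $O(M^2/\sqrt\varepsilon)$ cells.

**The search.** Probe every $\varepsilon^{-1/2}$-th grid radius, including both ends. Consecutive radii among these *coarse* probes differ by at most $2\sqrt\varepsilon$. Let their multipliers be $\mu^{(0)},\mu^{(1)},\dots$, and define

$$I_i=\Big(\max_{j\le i}\mu^{(j)},\ \min_{j>i}\mu^{(j)}\Big).$$

The nonempty $I_i$ are disjoint and in increasing order. Hence the number of pairs $(i,\text{cell})$ in which the cell meets $I_i$ is at most the number of cells plus the number of coarse probes. A merge finds all these pairs.

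For each pair, run a binary search on the grid radii between coarse probes $i$ and $i+1$. Move left if $\mu_r$ exceeds the cell's left endpoint, and right otherwise.

Suppose every probe is bad. Then $r_*$ lies strictly between some coarse probes $i$ and $i+1$, and $\mu_*\in I_i$ by Lemma 10. Consider the search for this $i$ and the cell containing $\mu_*$. Its probes satisfy $|1-e^{r_*-r}|\le4\sqrt\varepsilon$, so $|\mu_r/\mu_*-1|>\alpha$. Comparing $\mu_r$ with the cell's endpoint is therefore equivalent to comparing it with $\mu_*$. The search never discards $r_*$ and eventually probes it, a contradiction.

We return the best probe, comparing values to accuracy $\varepsilon$. The error is $O(\varepsilon)$, and rescaling $\varepsilon$ proves the upper bound of Theorem 2.

### 4.2 A Matching Lower Bound

Return to the notation of Section 2.2, now with $\varepsilon=\tau^34^{-N}$ and $u=v/\tau$. Let $\Omega=[-1,1]^d$, with two coordinates $S,S'$ for each $S\in\mathcal S$, and put $z_S=\frac d2(w_S-w_{S'})$.

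For an affine function $R=R_0+\sum_SR_Sz_S$, let $\langle R\rangle$ be the point whose coordinates $S,S'$ are $R_0\pm\frac d2R_S$. Then $\mathbf w\cdot\langle R\rangle=R(z)$ for every classifier. Define

$$\psi(v)=(1+v)\ln(1+v)-v,\qquad Z=\tau E_z[T],\qquad P=E_z[\psi_\ell(\tau T)],$$

where $\psi_\ell(v)=v^2/2+\cdots$ is the Taylor polynomial of degree $\ell$. The positive points are:

- the anchor $\langle-(Z+3P)/2\rangle$;
- the constraint points $\langle Z-\kappa R\rangle$, for $R\in\mathcal R$;
- the guards $b\mathbf 1$, for $8(M+1)$ evenly spaced $b\in[\tau,2\tau]$.

The negative points are their reflections in the origin. Choose $1/\kappa=N^{O(1)}$ so that all coordinates are at most $1/11$ in absolute value. Under either weighting, the anchors have a common weight $\omega$ and all weights are at least $0.9\,\omega$. Set $C=n/(3\omega)$.

Here $W(\mathbf w)=2\|\mathbf w\|_1\ge2$. By (13), a pair $\pm p$ has total slack at least

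$$2e^{-r}(v-\mathbf w\cdot p)_+, \tag{15}$$

with equality when $\mathbf w\ge0$ and $c=0$.

Suppose $a$ satisfies $F$. Take $u=T(a)$, $c=0$, and $w_S,w_{S'}=(1\pm z(a)_S)/d$. Only the anchors have slack. Since $re^r=v+\psi(v)$,
$$\Phi(f,r)=e^{-r}(\psi(v)-\psi_\ell(v))\ge-\varepsilon.$$

Conversely, suppose $\Phi(f,r)\ge-4\varepsilon$. If $v\ge4\tau$, each pair of guards has slack at least $1-e^{-r}\ge r/(M+1)$, which forces $\Phi(f,r)\le-r<-4\varepsilon$. Hence $u\le4$.

Apply (15) to the anchors and to a constraint pair with $R(z)=\nu$. This gives

$$
\begin{aligned}
3e^r\Phi(f,r)&\le3(\psi(v)-P)-(Z-v)-1.8\,(v-Z+\kappa\nu)_+\\
&\le3(\psi(v)-P)-\tfrac12\big(|Z-v|+\kappa\nu\big).
\end{aligned}
$$

The second line uses $1.8x_+\ge x/2$ when $Z\ge v$, and $1.8x_+\ge3x/2$ otherwise.

Expand $\psi_\ell(\tau T)$ about $v$. We have $\psi_\ell'(v)=O(\tau)$ and $\psi_\ell''(v)=1+O(\tau)$. By (5) and Lemma 5(b),

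$$P\ge\psi_\ell(v)-O(\tau)|Z-v|+\tfrac13\tau^2V-2^{o(N)}\tau^2\nu.$$

It follows that
$$3e^r\Phi(f,r)\le O(\tau^{\ell+1})-\tau^2V-\kappa\nu/4.$$
Thus $V+\nu\lesssim\varepsilon/\tau^2\lesssim\tau\Delta^2$, and Lemma 5(b) gives $D(u)<\Delta/4$.

As in Section 3.5, an $\varepsilon$-solution decides $F$. Now $\varepsilon^{-1/2}=O(2^{(1+3/(\ell-3))N})$. For $\ell$ large in terms of $\delta$, a running time of $\varepsilon^{-(1/2-\delta)}L^{O(1)}$ therefore contradicts SETH. This completes the proof of Theorem 2.
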